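# How Many Local Steps Does Byzantine Robustness Need? A Cube-Root Law for Learning from Heterogeneous Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much each worker must compute for Byzantine-robust learning from heterogeneous data to be possible. Local losses are $\mu$-strongly convex with condition number $\kappa$, and their heterogeneity $\zeta$ is bounded only at the optimum. An unknown fraction $\delta$ of the workers is Byzantine, and each worker evaluates its gradient at most $H$ times. Up to logarithmic factors, we show that: i) the best error attainable with polynomially many workers is $\sqrt{\delta+\delta^2\kappa/H^3}\,\zeta/\mu$, provided that the quantity under the root is small; ii) below the threshold $H=(\delta^2\kappa)^{1/3}$, polynomially many workers give essentially no progress, even if all regular workers have the same minimizer. In particular, gradient aggregation ($H=1$) breaks down at $\delta\approx\kappa^{-1/2}$, whatever rule and memory the master uses. At a small constant $\delta$ it needs $\exp(\Omega(\kappa^{1/4}))$ workers, while model aggregation needs polynomially many.

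## 1 Introduction

Federated learning draws on very large populations of devices, each of which may take part only once (Kairouz et al. 2021). The devices hold different data, and some are faulty or malicious. A master can ask a device for a gradient at the current model, or it can ask the device to train a local model first. These two designs are called gradient aggregation and model aggregation.

Li et al. (2019) argued that heterogeneity defeats robust gradient aggregation. Their alternative, RSA, ties local models to the master's model by a norm penalty. Its guarantee involves the local gradients only at the optimum. They proved no lower bound, however, and later theory largely returned to gradient aggregation under stronger assumptions on heterogeneity.

The present paper asks whether model aggregation is actually necessary. For workers that do not return, we show that it is, and we find the number of local steps required.

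### Related work

Under a uniform bound on gradient dissimilarity, gradient aggregation attains the optimal error $\sqrt\delta\,\zeta/\mu$ (Karimireddy, He, and Jaggi 2022; Allouah et al. 2023a). Under $(G,B)$-dissimilarity, the breakdown point is at most $1/(2+B^2)$ (Allouah et al. 2023b). Recent refinements also work with this condition (Gaucher, Dieuleveut, and Hendrikx 2026). A bound at the optimum only gives $B^2=O(\kappa)$, so in our setting these guarantees require $\delta=O(1/\kappa)$.

The closest lower bound is that of Karimireddy, He, and Jaggi (2021), who show that methods ignoring worker histories have an error floor proportional to the gradient noise. Allouah et al. (2024) analyze robust averaging with subsampling and local steps under uniform dissimilarity. Without attacks, local steps give no worst-case advantage over mini-batching under first-order heterogeneity assumptions (Woodworth, Patel, and Srebro 2020; Patel et al. 2024). To our knowledge, no superpolynomial advantage of local steps has been shown in this setting. The threshold $\kappa^{-1/2}$ resembles the role of the margin in learning halfspaces with malicious noise (Long and Servedio 2011).

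Our lower bound uses staggered maxima (Nemirovski 1994), local smoothing (Guzmán and Nemirovski 2015), and a wall function in the spirit of Bubeck et al. (2019). Our algorithms combine the RSA penalty with acceleration (Nesterov 2005; Tseng 2008), centroid cuts (Levin 1965), and shrinking balls (Juditsky and Nesterov 2014). A cubic rate also arises in smooth minimization over an $\ell_1$ ball (Guzmán 2015), and we claim no priority for that rate in isolation.

### Our contributions

c1) We prove a lower bound for every method that evaluates each worker's loss and gradient at most $H$ times. It holds even when Byzantine workers merely hold poisoned losses and follow the protocol.

c2) We give an efficient version of RSA with error $O(\sqrt{\delta+\delta^2\kappa/H^2}\,\zeta/\mu)$. At $H=1$ it raises the tolerable fraction from order $1/\kappa$ to order $1/\sqrt\kappa$, which is optimal up to logarithms.

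c3) We give a second version that replaces $H^2$ by $H^3$ and matches the lower bound for every $H$. It uses polynomially many workers but exponential computation. Neither version needs to know $\delta$.

## 2 Gradient and Model Aggregation

A regular worker holds a loss $f:\mathbb R^d\to\mathbb R$ drawn from a population $\mathcal D$. The master seeks
$$x^*=\arg\min_x\ \mathbb E_{f\sim\mathcal D}[f(x)].$$
It recruits $T$ workers. Independently of the past, each is Byzantine with probability $\delta\le1/2$, and is otherwise regular with a fresh loss from $\mathcal D$. Byzantine workers know $\mathcal D$ and the entire past, and may send anything.

An **$H$-step method** evaluates the pair $(f,\nabla f)$ of each worker at no more than $H$ points. Each point may depend on everything observed so far at any worker. Memory, communication, randomness and other computation are unrestricted.

With workers that participate once, $H=1$ includes every gradient aggregation rule, combined with any momentum or history at the master. Larger $H$ allows local training. For a returning worker, $H$ counts evaluations over its lifetime.

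**Gradient aggregation is vulnerable to ill-conditioning.** Suppose all regular losses are minimized at $x^*$ and have condition number $\kappa$. The cosine between $\nabla f(x)$ and $x-x^*$ can still be of order $\kappa^{-1/2}$. A normalized regular gradient then contributes only $\kappa^{-1/2}$ toward the solution, while a Byzantine one contributes $1$ away from it. This is only intuition about one rule. Theorem 2 shows that no master escapes the difficulty.

## 3 RSA with a Budget of Local Steps

Let the losses be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. The master keeps a ball $B$ of radius $R$ and a model $z\in B$. As in RSA, a worker considers
$$F(x)=f(x)+\lambda\|x-z\|,$$
where $\|\cdot\|$ is the Euclidean norm. At its $t$-th query point $x_t$, write
$$g_t=\nabla f(x_t),\qquad h_t(x)=f(x_t)+\langle g_t,x-x_t\rangle .$$
Thus $h_t\le f$. Put $\Lambda=2\lambda R$.

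### Vector reports

Let $\alpha_t=t/(2L)$, $A_t=\sum_{j\le t}\alpha_j$ and $\tau_t=\alpha_t/A_t$. Starting from $w_0=v_0=z$, the worker computes, for $t=1,\dots,H$,
$$x_t=(1-\tau_t)w_{t-1}+\tau_tv_{t-1},\qquad v_t=\arg\min\Psi_t,\qquad w_t=(1-\tau_t)w_{t-1}+\tau_tv_t,$$
where
$$\Psi_t(v)=\tfrac12\|v-z\|^2+\sum_{j\le t}\alpha_j\big(h_j(v)+\lambda\|v-z\|\big).$$
Finding $v_t$ takes one soft-thresholding operation. The worker reports $y$, the vector $\bar g=A_H^{-1}\sum_t\alpha_tg_t$ clipped to norm $\lambda$. This is a subgradient of $\lambda\|z-v_H\|$ with respect to $z$, so it is the RSA message for the local model $v_H$. For $H=1$ it is a clipped gradient.

### Generalization to score reports

Now the master broadcasts a distribution $\pi$ on a finite set $\mathcal N\subset B$ of candidates, and $z$ is the mean of $\pi$. The worker returns a score $\phi:\mathcal N\to[-\Lambda,2\Lambda]$. Set
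$$\eta_*=\min\Big\{\frac12,\ \frac{\Lambda H^3}{2^{17}LR^2}\Big\}.$$
In this version $\tau_1=1$, and $\tau_t=\min\{1,16/j\}$ for $j<t\le2j$, where $j=1,2,4,\dots$. Start from $w_0=m_0=z$, $U_0=+\infty$ and $\eta_0=0$. For $t=1,\dots,H$:

1. Query $x_t=(1-\tau_t)w_{t-1}+\tau_tm_{t-1}$, and put $s_t=(\|g_t\|-\lambda)_+$.
2. Set $U_t=\min\{U_{t-1},\,F(x_t)-s_t^2/(2L)\}$. If $U_t<U_{t-1}$, obtain $w_t$ by moving a distance $s_t/L$ from $x_t$ along $-g_t$. Otherwise keep $w_t=w_{t-1}$.
3. Put $\bar h_t=\max_{j\le t}h_j$, $\ S_t=\{u\in\mathcal N:\bar h_t(u)\le U_t+\Lambda\}$ and $\eta_t=1-\pi(S_t)$.
4. If $\eta_t>\eta_*$, stop and report $\phi=\Lambda\mathbf 1_{\mathcal N\setminus S_t}$. Otherwise let $m_t$ be the mean of $\pi$ conditioned on $S_t$.

A worker that never stops reports $\phi=\max\{\bar h_H-U_H,-\Lambda\}$ on $S_H$, and $\phi=2\Lambda$ elsewhere.

Both versions use the following master. Take $a=2$ and $D_2=1$ for vector reports, and $a=3$ and $D_3=d\log(3000\kappa)$ for score reports. The constants $C_1,C_2$ are absolute.

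**Algorithm 1 (Master).** Given $0<\varepsilon\le R_0/2$, set $\bar z_0=0$ and $I=\lceil\log_2(R_0/\varepsilon)\rceil$. For stages $i=0,\dots,I-1$:

1. Let $B$ have center $\bar z_i$ and radius $R=2^{-i}R_0$. Put
$$Z=1+\frac{\zeta^2}{\mu^2R^2},\qquad \lambda=C_1\mu R\Big(Z+\sqrt{Z\kappa/H^a}\Big),\qquad N=\Big\lceil\frac{C_2\lambda^2}{\mu^2R^2}\big(D_a+\log(10I)\big)\Big\rceil .$$
2. Recruit $N$ workers in turn, clipping each report to its permitted range.
   - For $a=2$, start at $z=\bar z_i$ and update $z\leftarrow\mathrm{Proj}_B\big(z-\tfrac{R}{\lambda\sqrt N}y\big)$.
   - For $a=3$, let $\mathcal N$ be an $R/(1000\kappa)$-net of $B$ with at most $e^{D_3}$ points. Start with $\pi$ uniform. After each report, multiply $\pi$ by $\exp(-\sqrt{D_3/N}\,\phi/\Lambda)$ and normalize.
3. Let $\bar z_{i+1}$ be the average of the $N$ models $z$ given to these workers.

Output $\hat x=\bar z_I$.

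**Remark 1 (Role of the penalty).** If $\|\nabla f(z)\|\le\lambda$, the local model stays at $z$, and the report is the exact gradient or its linear score. Local steps are spent only by workers whose gradients would otherwise be clipped. This keeps the bias from local training small.

## 4 Convergence Analysis

All proofs are in the supplementary document. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Strong convexity and smoothness).** Every regular loss is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$.

**Assumption 2 (Heterogeneity at the optimum).** $\mathbb E_{\mathcal D}\|\nabla f(x^*)\|^2\le\zeta^2$.

**Assumption 3 (Initial distance).** $\|x^*\|\le R_0$.

The master knows $\mu,L,\zeta$ and $R_0$. The parameter $\zeta$ is a mean-square analogue of the penalty threshold $\lambda_0$ of Li et al. (2019).

We begin with the value of one report. Its *gain* at a point $u$ is $G(u)=\langle y,z-u\rangle$ for a vector report, and $G(u)=\mathbb E_\pi\phi-\phi(u)$ for a score report. Here $u$ ranges over $B$ or $\mathcal N$, respectively. Every clipped report satisfies $|G(u)|\le3\Lambda$.

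**Proposition 1.** *Under Assumption 1, if $\lambda\ge4\mu R$, a regular worker's report satisfies, for every $u$,*
$$G(u)\ge\langle\nabla f(u),z-u\rangle+\frac\mu2\|z-u\|^2-C_0\Big(\frac{LR^2}{H^a\lambda^2}+\frac R\lambda\Big)\big(\|\nabla f(u)\|^2+\mu^2R^2\big),$$
*where $C_0$ is an absolute constant.*

At $u=x^*$ the first term has mean zero over the population, and the second drives convergence.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, let $a\in\{2,3\}$ and suppose that $\beta_a:=\delta+\delta^2\kappa/H^a\le c$. With probability at least $0.9$, Algorithm 1 returns*
$$\|\hat x-x^*\|\le\varepsilon+C\sqrt{\beta_a}\,\frac\zeta\mu .$$
*It uses $O\big(IZ_\varepsilon(Z_\varepsilon+\kappa/H^a)(D_a+\log I)\big)$ workers, where $Z_\varepsilon=1+\zeta^2/(\mu\varepsilon)^2$.*

The next theorem shows that the case $a=3$ is optimal up to logarithms.

**Theorem 2 (Lower bound).** *Let $d\ge\kappa\ge2$ and $0<\delta\le1/2$. Put*
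$$\ell=\log(eHT),\qquad \underline\beta=\frac{c\,\delta^2\kappa}{(H+\ell)^3\,\ell}.$$
*For every $H$-step method with $T$ workers, there are a population satisfying Assumptions 1–3 and an attack under which, with probability at least $1/2$,*
$$\|\hat x-x^*\|\ge\begin{cases}R_0/7,&\text{if }\underline\beta\ge1,\\[3pt] \tfrac17\min\Big\{R_0,\ \sqrt{\max\{\delta,\underline\beta\}}\,\zeta/\mu\Big\},&\text{if }\underline\beta<1.\end{cases}$$
*In the first case, all regular losses have the same minimizer. In both cases, the Byzantine workers follow the protocol on independent losses that satisfy Assumption 1.*

Combining the two theorems locates the threshold.

**Theorem 3 (Cube-root law).** *Let $\zeta=0$, $d\ge\kappa\ge2$ and $0<\delta\le c$. If $H\ge C(\delta^2\kappa)^{1/3}$, an $H$-step method reaches any accuracy $\varepsilon$ with probability $0.9$, using a number of workers polynomial in $d$ and $\log(R_0/\varepsilon)$. Conversely, if an $H$-step method guarantees error below $R_0/7$ with probability above $1/2$, then*
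$$\log(eHT)\ge c\min\big\{\delta^2\kappa/H^3,\ (\delta^2\kappa)^{1/4}\big\}.$$

For small $\delta$, $d\ge\kappa$, $R_0\ge\zeta/\mu$ and polynomially many workers, Theorems 1 and 2 give the following picture, up to logarithms.

| Evaluations per worker | Corresponding range for $H=1$ | Optimal error |
|---|---|---|
| $H\gtrsim(\delta\kappa)^{1/3}$ | $\delta\lesssim\kappa^{-1}$ | $\sqrt\delta\,\zeta/\mu$ |
| $(\delta^2\kappa)^{1/3}\lesssim H\lesssim(\delta\kappa)^{1/3}$ | $\kappa^{-1}\lesssim\delta\lesssim\kappa^{-1/2}$ | $\delta\sqrt{\kappa/H^3}\,\zeta/\mu$ |
| $H\lesssim(\delta^2\kappa)^{1/3}$ | $\delta\gtrsim\kappa^{-1/2}$ | order $R_0$ |

**Remark 2 (Scope of the separation).** The scarce resource is repeated access to the same loss. A master that can query an identified worker many times can run that worker's local steps itself. Theorem 2 says that querying many different workers is no substitute. At constant $\delta$, the required $\kappa^{1/3}$ evaluations are nevertheless far fewer than the $\sqrt\kappa$ that a worker needs, in the worst case, to minimize its own loss.

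## 5 Conclusions

Limiting each worker to $H$ gradient evaluations raises the effective Byzantine fraction from $\delta$ to $\delta+\delta^2\kappa/H^3$, up to logarithms. For workers that participate once, this proves the advantage of model aggregation anticipated by Li et al. (2019). It remains open whether the exponent $3$ can be reached with polynomial computation and communication; our efficient method reaches $2$. The upper bounds assume exact local evaluations, and we have not optimized constants or run experiments.

## References

- Allouah, Y.; Farhadkhani, S.; Guerraoui, R.; Gupta, N.; Pinot, R.; and Stephan, J. 2023a. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*.
- Allouah, Y.; Guerraoui, R.; Gupta, N.; Pinot, R.; and Rizk, G. 2023b. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*.
- Allouah, Y., et al. 2024. Byzantine-robust federated learning: Impact of client subsampling and local updates. *ICML*.
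- Bubeck, S.; Jiang, Q.; Lee, Y. T.; Li, Y.; and Sidford, A. 2019. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Gaucher, R.; Dieuleveut, A.; and Hendrikx, H. 2026. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.
- Guzmán, C. 2015. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*.
- Guzmán, C., and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Juditsky, A., and Nesterov, Y. 2014. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*.
- Kairouz, P., et al. 2021. Advances and open problems in federated learning. *Found. Trends Mach. Learn.*
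- Karimireddy, S. P.; He, L.; and Jaggi, M. 2021. Learning from history for Byzantine robust optimization. *ICML*.
- Karimireddy, S. P.; He, L.; and Jaggi, M. 2022. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.
- Levin, A. Y. 1965. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*.
- Li, L.; Xu, W.; Chen, T.; Giannakis, G. B.; and Ling, Q. 2019. RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets. *AAAI*.
- Long, P. M., and Servedio, R. A. 2011. Learning large-margin halfspaces with more malicious noise. *NeurIPS*.
- Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Program.*
- Patel, K. K., et al. 2024. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*.
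- Tseng, P. 2008. On accelerated proximal gradient methods for convex-concave optimization. Manuscript.
- Woodworth, B.; Patel, K. K.; and Srebro, N. 2020. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Supplementary Document

## A Proof of Proposition 1

Put $X=\langle\nabla f(u),z-u\rangle+\frac\mu2\|z-u\|^2$. Since $\|z-u\|\le2R$,
$$|X|\le2R\|\nabla f(u)\|+2\mu R^2,\qquad X^2\le8R^2\big(\|\nabla f(u)\|^2+\mu^2R^2\big).$$
If $\|\nabla f(u)\|>\lambda/2$, then $X-G(u)\le|X|+3\Lambda\le30R\|\nabla f(u)\|^2/\lambda$, and the claim holds. So assume $\|\nabla f(u)\|\le\lambda/2$. Then $|X|\le\Lambda$, and it suffices to prove
$$G(u)\ge X-C\Big(\frac{L}{H^a\lambda^2}+\frac1{\lambda R}\Big)X^2. \tag{1}$$

**Step 1 (Exactness of the penalty).** The convex quadratic
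$$Q(w)=f(u)+\langle\nabla f(u),w-u\rangle+\tfrac\mu2\|w-u\|^2$$
lies below $f$, and $\|\nabla Q(z)\|\le\lambda/2+2\mu R\le\lambda$. Hence, for every $w\in\mathbb R^d$,
$$F(w)\ge Q(w)+\lambda\|w-z\|\ge Q(z)=f(u)+X. \tag{2}$$

**Step 2 (Vector reports).** We show by induction that $A_tF(w_t)\le\min\Psi_t$. Both sides vanish at $t=0$. Because $\Psi_{t-1}$ is $1$-strongly convex,
$$\begin{aligned}\Psi_t(v_t)&\ge A_{t-1}F(w_{t-1})+\tfrac12\|v_t-v_{t-1}\|^2+\alpha_t\big(h_t(v_t)+\lambda\|v_t-z\|\big)\\&\ge A_t\Big(h_t(w_t)+\lambda\|w_t-z\|+\tfrac L2\|w_t-x_t\|^2\Big)\ge A_tF(w_t).\end{aligned}$$
The second inequality uses $h_t\le f$, convexity of the norm, $w_t-x_t=\tau_t(v_t-v_{t-1})$ and $L\alpha_t^2\le A_t$. The last uses smoothness.

Let $h=A_H^{-1}\sum_t\alpha_th_t$ and $s=(\|\bar g\|-\lambda)_+$. Direct minimization gives $\min\Psi_H=A_H\big(h(z)-A_Hs^2/2\big)$. By $h(u)\le f(u)$ and (2),
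$$\langle\bar g,z-u\rangle=h(z)-h(u)\ge X+A_Hs^2/2 .$$
Write $y=(1-r)\bar g$ with $r=s/(\lambda+s)$. Since $(1-r)s^2\ge\lambda^2r^2$ and $A_H\ge H^2/(4L)$,
$$G(u)\ge X-rX+\frac{A_H\lambda^2r^2}2\ge X-\frac{2LX^2}{H^2\lambda^2}.$$
This proves (1) for $a=2$.

**Step 3 (A recursion for score reports).** Smoothness gives $F(w_t)\le U_t$ for all $t$. Suppose that the worker never stops, so every $\eta_t\le1/2$. Define
$$\Gamma_t=\mathbb E_\pi\max\{U_t-\bar h_t,-\Lambda\},\qquad \Delta_t=\eta_t-\eta_{t-1},\qquad W_t=h_t(m_{t-1})+\Lambda\eta_{t-1}.$$
The sets $S_t$ decrease and $B$ has diameter $2R$. Therefore
$$\|m_t-z\|\le2R\eta_t,\qquad (1-\eta_t)\|m_t-m_{t-1}\|\le2R\Delta_t .$$
Using $\bar h_t\ge h_t$, then $\|g_t\|\le\lambda+s_t$ and $\Lambda=2\lambda R$, we obtain
$$\Gamma_t\le(1-\eta_t)\big(U_t-h_t(m_t)\big)-\Lambda\eta_t\le(1-\eta_t)(U_t-W_t)+2Rs_t\Delta_t. \tag{3}$$
At $t=1$ we have $U_1-W_1=-s_1^2/(2L)$, so
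$$\Gamma_1\le-\frac{s_1^2}{4L}+2Rs_1\Delta_1\le4LR^2\Delta_1^2. \tag{4}$$

Now let $t\ge2$. The integrand defining $\Gamma_t$ is nonincreasing in $t$, and on $S_t$ it falls by at least $U_{t-1}-U_t$. Thus
$$\Gamma_{t-1}-\Gamma_t\ge(1-\eta_t)(U_{t-1}-U_t)\ge0. \tag{5}$$
Since $f(x_t)=h_t(x_t)$, convexity of the norm gives $F(x_t)\le(1-\tau_t)U_{t-1}+\tau_tW_t$. Consequently
$$U_{t-1}-U_t\ge\tau_t(U_t-W_t)+\frac{s_t^2}{2L}. \tag{6}$$
Combining (3), (5) and (6), and minimizing over $s_t$,
$$\Gamma_{t-1}-\Gamma_t\ge\tau_t(\Gamma_t-2Rs_t\Delta_t)+\frac{s_t^2}{4L}\ge\tau_t\Gamma_t-4LR^2\tau_t^2\Delta_t^2. \tag{7}$$

**Step 4 (The cubic rate).** Put $E=4LR^2\eta_H^2$. We claim that $\Gamma_j\le4096E/j^3$ for every power of two $j\le H$. For $j\le16$ this follows from (4) and (5).

Suppose it holds for some $j\ge16$ with $2j\le H$. Since $\sum_t\Delta_t=\eta_H$, at least $j/2$ of the steps $j<t\le2j$ have $\Delta_t\le2\eta_H/j$. At each such step, (7) gives
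$$\Gamma_t-\frac{64E}{j^3}\le\frac1{1+16/j}\Big(\Gamma_{t-1}-\frac{64E}{j^3}\Big).$$
At the other steps $\Gamma_t$ does not increase. As $(1+16/j)^{j/2}\ge256$, we get $\Gamma_{2j}\le80E/j^3\le4096E/(2j)^3$, proving the claim.

Take the largest power of two not exceeding $H$. Since $\eta_H\le\eta_*$,
$$\Gamma_H\le\frac{2^{17}LR^2\eta_H^2}{H^3}\le\Lambda\eta_H. \tag{8}$$

**Step 5 (The gain of a score).** By (2), at every step
$$\bar h_t(u)\le f(u)\le U_t-X\le U_t+\Lambda,$$
so $u\in S_t$. If the worker stops, then $G(u)=\Lambda\eta_t\ge\Lambda\eta_*$. Otherwise $\phi(u)\le-X$, while (8) gives $\mathbb E_\pi\phi\ge-\Gamma_H+\Lambda\eta_H\ge0$. In both cases,
$$G(u)\ge\min\{X,\Lambda\eta_*\}\ge X-\frac{X^2}{4\Lambda\eta_*}.$$
Substituting the definition of $\eta_*$ proves (1) for $a=3$. ∎

## B Proof of Theorem 1

**Step 1 (Expected gain).** Consider a stage with $x^*\in B$ and $\beta_aZ\le c_1$, where $c_1$ is chosen below. Take $u=x^*$ if $a=2$, and take a net point nearest to $x^*$ if $a=3$. Then $\|\nabla f(u)-\nabla f(x^*)\|\le\mu R/1000$. Since $\mathbb E\nabla f(x^*)=0$,
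$$\mathbb E\langle\nabla f(u),z-u\rangle\ge-\frac{\mu R^2}{500},\qquad \mathbb E\|\nabla f(u)\|^2+\mu^2R^2\le2\mu^2R^2Z .$$
The expected error term in Proposition 1 is thus at most $2C_0(C_1^{-2}+C_1^{-1})\mu R^2$. Choose $C_1\ge4$ so that this is at most $\mu R^2/500$.

Byzantine reports contribute at least $-3\delta\Lambda$ to the expected gain. For small enough $c_1$,
$$3\delta\Lambda\le6C_1\mu R^2\big(\beta_aZ+\sqrt{\beta_aZ}\big)\le\frac{\mu R^2}{500}.$$
Writing $z_j$ and $G_j$ for the model and gain of the $j$-th worker in the stage,
$$\mathbb E[G_j(u)\mid\text{past}]\ge\frac\mu4\|z_j-u\|^2-\frac{3\mu R^2}{500}. \tag{9}$$

**Step 2 (Halving the radius).** We use two standard regret bounds, valid for every sequence of reports.

- Projected gradient descent with step $\gamma$, started within $R$ of $u$, has $\sum_jG_j(u)\le R^2/(2\gamma)+\gamma N\lambda^2/2$ (Zinkevich 2003).
- Exponential weights with rate $\gamma$ and scores in an interval of length $3\Lambda$ has $\sum_jG_j(u)\le\gamma^{-1}\log|\mathcal N|+9\gamma N\Lambda^2/8$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

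With the rates in Algorithm 1, both bounds are at most $3\Lambda\sqrt{ND_a}$. By Azuma's inequality, with probability at least $1-1/(10I)$,
$$\frac1N\sum_j\mathbb E[G_j(u)\mid\text{past}]\le3\Lambda\sqrt{\frac{D_a}N}+6\Lambda\sqrt{\frac{2\log(10I)}N}\le\frac{\mu R^2}{500},$$
provided that $C_2$ is large. Together with (9), this gives $N^{-1}\sum_j\|z_j-u\|^2\le R^2/16$. Hence $\|\bar z_{i+1}-x^*\|\le R/4+\|u-x^*\|\le R/2$.

**Step 3 (Unknown $\delta$).** Assume $\beta_a\le c_1/2$. Let $i^*$ be the first stage with $\beta_aZ>c_1$, or $i^*=I$ if there is none. Put $R^*=2^{-i^*}R_0$. By induction and a union bound, $\|\bar z_{i^*}-x^*\|\le R^*$ with probability at least $0.9$.

If $i^*=I$, the error is at most $\varepsilon$. Otherwise $R^*<\sqrt{2\beta_a/c_1}\,\zeta/\mu$. Each remaining stage moves the center by at most its radius, so the final error is at most $3R^*$. The bound on the number of workers follows because every stage has $R>\varepsilon$. ∎

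## C Proof of Theorem 2

**Step 1 (The case $\underline\beta<\delta$).** This is the usual two-population argument. Let $\|v\|=\delta^{-1}\min\{R_0,\sqrt\delta\,\zeta/\mu\}$. Suppose each worker holds $\frac\mu2\|x-v\|^2$ with probability $\delta$, and $\frac\mu2\|x\|^2$ otherwise.

This arises if exactly the workers of the first kind are Byzantine, and then $x^*=0$. It also arises if regular and Byzantine workers both follow this mixture, and then $x^*=\delta v$. Both populations satisfy the assumptions. For one of them, the error is at least $\delta\|v\|/2$ with probability at least $1/2$.

**Step 2 (Construction).** From now on, $\beta:=\min\{1,\underline\beta\}\ge\delta$. For a large absolute constant $C$, set
$$k=\lceil C\ell\rceil,\quad b=4\lceil C(H+\ell)\rceil,\quad p=\frac1{\lceil4\beta b/\delta\rceil},\quad n=\frac kp,\quad\theta=\frac p{4b},\quad\nu=\frac1{24n}.$$
Choose the constant $c$ in the theorem so that $\underline\beta\le\delta^2\kappa/(4800kb^3)$. Since $1/p\le5\beta b/\delta$,
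$$n\le\frac1{\beta\nu\theta}=\frac{96kb}{\beta p^2}\le\frac\kappa2. \tag{10}$$
We work in $\mathbb R^n$. Any further coordinates enter only the quadratic term of the losses below.

For $J\subset[n]$, put $x_J=\mathbf 1_J-p\mathbf 1$. This will be the hidden solution. Call the pairs $(j,i)\in[n]\times[b]$ *cells*, and attach to each the affine function
$$a_{j,i}(x)=x_j+p-i\theta .$$
Let $\mathcal P$ be the law of a random set $\omega$ containing each cell independently with probability $1/n$. Cells in $\omega$ are called *present*. Define
$$\rho_\omega(x)=\max\Big\{\max_{(j,i)\in\omega}a_{j,i}(x),\ \tfrac4n\|x\|_1\Big\},\qquad \rho_{\omega,J}(x)=\max\Big\{\max_{(j,i)\in\omega}a_{j,i}(x),\ \psi_J(x),\ r_J(x)\Big\},$$
where
$$\psi_J(x)=\tfrac4n\max\big\{\langle v,x\rangle:\|v\|_\infty\le1,\ \langle v,x_J\rangle\le k/64\big\},\qquad r_J(x)=\tfrac p4-\nu\langle x_J,x\rangle .$$

All these functions are convex and $1$-Lipschitz. For such a function $\rho$, its Moreau envelope
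$$\tilde\rho(x)=\min_y\Big\{\rho(y)+\frac{\|y-x\|^2}{2\theta}\Big\}$$
is convex and $1/\theta$-smooth. The minimizer $y$ is characterized by $(x-y)/\theta\in\partial\rho(y)$. It satisfies $\|x-y\|\le\theta$ and $\nabla\tilde\rho(x)=(x-y)/\theta$.

A *plain* worker holds $\frac{\beta\nu}2\|x\|^2$. A *hard* worker holds $\frac{\beta\nu}2\|x\|^2+\tilde\rho_{\omega,J}(x)$. By (10), both losses are $\beta\nu$-strongly convex and $\kappa\beta\nu$-smooth.

**Step 3 (The population and the attack).** Suppose $k/2\le|J|\le2k$, so that $\|x_J\|^2\le3k$. Let $E_J$ be the event that $\omega$ contains no cell $(j,i)$ with $j\in J$. A regular worker is hard with probability $\beta$, with $\omega\sim\mathcal P(\cdot\mid E_J)$, and is otherwise plain.

On $E_J$, every present cell is negative at $x_J$. Also $\psi_J(x_J)\le p/16$ and $r_J(x_J)\ge p/8$. The point $y=(1+\theta\nu)x_J$ is within $\theta\le p/32$ of $x_J$, so $r_J$ attains the maximum there. Hence $\nabla\tilde\rho_{\omega,J}(x_J)=-\nu x_J$. It follows that
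$$\mathbb E\nabla f(x_J)=0,\qquad \mathbb E\|\nabla f(x_J)\|^2=(\beta\nu)^2\|x_J\|^2\,\frac{1-\beta}\beta. \tag{11}$$
Thus $x^*=x_J$. If $\beta=1$, this point minimizes every regular loss.

Put $\gamma=(1-\delta)\beta+\delta\le2\beta$. We have $\mathcal P(E_J)\ge1-2bp\ge1-\delta/(2\beta)$, so $\gamma\mathcal P(E_J)\ge(1-\delta)\beta$. Therefore
$$\delta^{-1}\big[\gamma\mathcal P-(1-\delta)\beta\,\mathcal P(\cdot\mid E_J)\big]$$
is a probability law. Let each Byzantine worker be hard, with $\omega$ drawn from this law. A recruited worker is then hard with probability $\gamma$, and in that case $\omega\sim\mathcal P$. This distribution does not depend on $J$.

Now draw $J$ by including each coordinate independently with probability $p$. Independently, draw the method's coins, and the workers' kinds and cell sets from the distribution just described. The *true run* uses the losses of Step 2. The *reference run* replaces every $\rho_{\omega,J}$ by $\rho_\omega$, and so is independent of $J$.

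**Step 4 (The maximum stays large at every query).** Simulate the reference run by revealing the status of cells on demand. To answer a query $x$ to a hard worker, first *search* its cells in decreasing order of $a_{j,i}(x)$ until a present cell is found or none remains. If one is found, call its value $M$, and also reveal all cells with values in $[M-2\theta,M]$. There are at most $3n$ of these.

No lower cell can attain the maximum within distance $\theta$ of $x$. The revealed cells therefore determine $\tilde\rho_\omega(x)$ and its gradient.

Suppose that at least $nb/2$ distinct cells of one worker are ever revealed. Since $b\ge12H$, at least $nb/2-3nH\ge nb/4$ of them were first revealed during searches. At most $H$ of those are present. Each newly revealed status is an independent Bernoulli variable with mean $1/n$. A Chernoff bound shows that this event has probability at most
$$\Pr\big[\mathrm{Bin}(nb/4,1/n)\le H\big]\le e^{-b/32}.$$

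Outside this event, every query $x$ to the worker satisfies
$$\rho_\omega(x)\ge p/2. \tag{12}$$
This is immediate if $\|x\|_1\ge pn/8$. Otherwise more than $n/2$ coordinates have $x_j\ge-p/4$, so more than $nb/2$ cells have value at least $p/2$. The search stopped before exhausting them, and hence $M\ge p/2$.

**Step 5 (The two runs agree).** Consider a reference query $x$ satisfying (12). Let $y$ be the minimizer defining $\tilde\rho_\omega(x)$. Then $\rho_\omega(y)\ge p/2-\theta\ge p/3$. Since $\|x_J\|_\infty\le1$,
$$r_J(y)\le\tfrac p4+\nu\|y\|_1\le\big(\tfrac34+\tfrac1{96}\big)\rho_\omega(y).$$
Also $\psi_J\le\frac4n\|\cdot\|_1$. Therefore $\rho_{\omega,J}(y)\le\rho_\omega(y)$.

By the subdifferential rule for a maximum, there is an affine function $q$ with slope $(x-y)/\theta$ and $q(y)=\rho_\omega(y)$. It is a convex combination of present cell functions and one function $\frac4n\langle v,\cdot\rangle$ with $\|v\|_\infty\le1$. Choose $v$ as a function of the reference run, so that it is independent of $J$.

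The sum $\langle v,x_J\rangle$ has independent centered terms bounded by $1$, with total variance at most $k$. Bernstein's inequality gives
$$\Pr\big[\langle v,x_J\rangle>k/64\big]\le e^{-k/10^4}.$$
Outside this event, $q\le\rho_{\omega,J}$ everywhere, with equality at $y$. Thus $(x-y)/\theta\in\partial\rho_{\omega,J}(y)$, and the two envelopes have the same value and gradient at $x$.

By induction over the queries, the true and reference runs coincide except with probability
$$Te^{-b/32}+HTe^{-k/10^4}. \tag{13}$$

**Step 6 (The error).** Let $\hat x$ be the reference output, and put $\hat J=\{j\in[n]:\hat x_j+p\ge1/2\}$. Suppose that $k/2\le|J|\le2k$ and $\|\hat x-x_J\|<\sqrt k/4$. Then $|\hat J\triangle J|<k/4$, so $|\hat J|\le3k$ and $|\hat J\cap J|\ge k/4$. Since $\hat J$ is independent of $J$, Markov's inequality bounds the probability of this by $12p\le3/b$. By Chebyshev's inequality, the condition on $|J|$ fails with probability at most $4/k$.

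For large $C$, these probabilities and (13) sum to less than $1/2$. Hence there is a fixed $J$ with $k/2\le|J|\le2k$ for which the true run has error at least $\sqrt k/4$ with probability at least $1/2$. By Step 3, this is a run against a valid attack.

Finally, rescale every loss to $\frac{\mu\sigma^2}{\beta\nu}f(x/\sigma)$, where
$$\sigma\sqrt{3k}=\begin{cases}R_0,&\beta=1,\\ \min\{R_0,\sqrt\beta\,\zeta/\mu\},&\beta<1.\end{cases}$$
If $\sigma=0$ there is nothing to prove. The scaling does not depend on $J$, so the argument above is unaffected. By (10) and (11), Assumptions 1–3 hold. The error is at least $\sigma\sqrt k/4\ge\sigma\sqrt{3k}/7$. ∎

## D Proof of Theorem 3

For small $\delta$ and $H\ge C(\delta^2\kappa)^{1/3}$, the quantity $\beta_3$ meets the condition of Theorem 1. With $\zeta=0$ we have $Z_\varepsilon=1$, and $\kappa\le d$, which gives the first claim.

For the converse, Theorem 2 forces $\underline\beta<1$. Hence
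$$c\,\delta^2\kappa<(H+\ell)^3\ell\le8\max\{H^3\ell,\ \ell^4\},$$
and solving for $\ell$ gives the second claim. ∎
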